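# Sharp Distribution-Free Error Bounds for Euclidean k-Medoids and k-Median Seeding from a Sample

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling is the usual way to make k-medoids clustering affordable on large data. In their analysis of the PAMAE algorithm, Song, Lee, and Han bound the expected error of the best medoids in a uniform sample by $1+2/s$ times the optimum, where $s$ objects are drawn from each cluster. Their derivation assumes that the distances to each optimal medoid are uniformly distributed. In this paper, we drop all distributional assumptions and determine the exact worst-case factor for Euclidean data of unrestricted dimension. If the seeds must be sampled objects, the factor is $\sqrt2$ for every $s\ge5$. If they may be convex combinations of sampled objects, it is $\sqrt{1+1/s}$ for every $s\ge10$, and at most $1+1/s$ for every $s$. Hence, for $\varepsilon\le1/20$, exactly $\lceil1/(2\varepsilon+\varepsilon^2)\rceil$ uniform draws are needed in the worst case for their convex hull to contain a $(1+\varepsilon)$-approximate spatial median in expectation. The best earlier bound known to us for uniform draws is of order $\varepsilon^{-2}$. We also handle clusters of arbitrary sizes. Given any seeds with error $\Phi$, the seeds and $s$ distance-weighted draws span $k$ centers whose expected error exceeds the optimum by at most $9k\Phi/(4s)$. Like the PAMAE bound, our bounds concern the best seeds that a sample supports, evaluated on the entire data.

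**KEYWORDS:** k-medoids; k-median; spatial median; sampling; Weiszfeld iteration

## 1 INTRODUCTION

Scalable k-medoids algorithms such as CLARA [9] and PAMAE [14] search for centers in a small sample and evaluate them on the entire data. Their accuracy depends on how good the best centers supported by the sample are. Song, Lee, and Han [14, Theorem 4.4] give the bound

$$E[\phi(\hat\Theta_{opt})]<\sum_{i=1}^k\Big(1+\frac2{s_i}\Big)\phi_{\mathbb C_i}(\theta_i).\tag{1}$$

Here $\phi$ is the sum of distances, and $\hat\Theta_{opt}$ is the best set of $k$ sampled objects. The $\mathbb C_i$ are the optimal clusters, with medoids $\theta_i$, and $s_i$ is the number of draws from $\mathbb C_i$ (written $n_im$ in [14]). We call Eq. (1) the *PAMAE bound*. It is derived for clusters in which the distance to the medoid is uniform on an interval $[0,R]$. Its simplified form, the factor $1+2k/s$ for $s$ draws in total, also needs the draws to be split equally among the clusters.

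### 1.1 State-of-the-Art Bounds

Existing guarantees fall into three groups.

1. **Assumed distribution.** The PAMAE bound has the fast rate $1/s$. Without its assumption, the error need not approach the optimum at all (Section 6).
2. **Arbitrary data, centers computed from the sample alone.** For one Euclidean cluster, the spatial median of $\tilde O(\varepsilon^{-2})$ uniform draws is a $(1+\varepsilon)$-approximation [3, 16]. Any method that sees only the sample needs $\Omega(\varepsilon^{-2})$ draws (see [3]).
3. **Arbitrary data, centers selected using the entire data.** The span of $O(\varepsilon^{-3}\log\varepsilon^{-1})$ uniform draws contains a $(1+\varepsilon)$-approximate spatial median [2]. The second group improves this to $\tilde O(\varepsilon^{-2})$. A non-uniformly chosen subset of size $O(\varepsilon^{-1}\log\varepsilon^{-1})$ also suffices [13].

For *squared* distances, the answer has long been exact: the mean of $s$ uniform draws has expected error $1+1/s$ times the optimum [8]. We know of no exact counterpart for the unsquared distances of k-medoids.

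### 1.2 Contributions

We prove this counterpart. All upper bounds below are for Euclidean distance and hold in every dimension.

1. **Exact distribution-free factors (Theorems 4.4 and 6.1).** With seeds from the convex hull of the sample, the factor $1+2/s_i$ in Eq. (1) improves to $\sqrt{1+1/s_i}$ for $s_i\ge10$, and to $1+1/s_i$ for all $s_i\ge1$, on every data set. With seeds from the sample itself, the factor is $\sqrt2$ for $s_i\ge5$. Neither $\sqrt{1+1/s_i}$ nor $\sqrt2$ can be lowered. The bounds hold even against optimal centers that need not be objects.
2. **A faster rate under the original assumption (Proposition 4.6).** If the medoid is also a spatial median of its cluster, sampled objects already achieve $1+O(s_i^{-2}\log s_i)$.
3. **No balance assumption (Theorem 5.3).** Starting from any constant-factor solution, one round of distance-weighted sampling achieves $1+O(k/s)$ with centers in an affine hull. No rule for choosing objects achieves a better order.

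The fast distribution-free rate uses seeds that are combinations of objects, and Section 6 shows that sampled objects alone cannot achieve it. In PAMAE, seeds only serve to partition the data, so they need not be objects. We make no claim about the medoids that PAMAE subsequently extracts from that partition.

## 2 RELATED WORK

### 2.1 Uniform Sampling

Inaba, Katoh, and Imai [8] proved the sampling lemma for squared distances. For unsquared distances, Bădoiu, Har-Peled, and Indyk [2] introduced the idea of searching the span of a sample, and Kumar, Sabharwal, and Sen [10] built linear-time approximation schemes on it. Cohen et al. [4] approximate the spatial median by stochastic subgradient descent on $O(\varepsilon^{-2})$ draws. Woodruff and Yasuda [16] and Carmel, Krauthgamer, and Petruschka [3] show that $\tilde O(\varepsilon^{-2})$ draws form a weak and a stable coreset, respectively. For $k$ clusters of balancedness $\beta$, Huang, Jiang, and Lou [7] use $\tilde O(k^2/(\beta\varepsilon^3))$ draws. Arias-Castro and Jiang [1] study the consistency of k-medoids.

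### 2.2 Adaptive Sampling

For squared-error low-rank approximation, Deshpande et al. [5] show that $s$ draws weighted by the current error leave an excess of at most $k/s$ times that error. Theorem 5.3 is modeled on their statement. For unsquared distances, Shyamalkumar and Varadarajan [13] and Deshpande and Varadarajan [6] move a subspace toward the optimum one sampled point at a time. The latter obtain subsets of size $\tilde O(k^4/\varepsilon^2)$ for fitting a $k$-dimensional subspace, and they also treat projective clustering. We reuse this one-step scheme in Section 5.

### 2.3 Limitations of Existing Bounds

None of these results gives the rate $1/s$ for a uniform sample of arbitrary data under unsquared distances. Our proof uses the classical weights of Weiszfeld [15] and an inequality of Popoviciu type [12]. Its new part is a leave-one-out estimate for one Weiszfeld step that loses nothing in the extremal case.

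## 3 OVERVIEW

The data set $\mathcal D$ is a finite multiset in $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean norm. Table 1 lists the notation.

**Definition 3.1.** The *clustering error* of a finite set $\Theta\subset\mathbb R^d$ and the error of a point $x$ on a cluster $\mathbb C$ are

$$\phi(\Theta)=\sum_{o\in\mathcal D}\operatorname{dist}(o,\Theta),\qquad\phi_{\mathbb C}(x)=\sum_{o\in\mathbb C}\|o-x\|.$$

A *spatial median* of $\mathbb C$ is a minimizer of $\phi_{\mathbb C}$ over $\mathbb R^d$. □

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal S$, $s$ | a sample drawn with replacement, and the number of draws |
| $s_i$ | the number of draws from cluster $\mathbb C_i$ |
| $\phi^*$ | the least error of $k$ points of $\mathbb R^d$ (at most the k-medoids optimum) |
| $\phi^{obj}(\mathcal S)$ | the least error of at most $k$ members of $\mathcal S$; this is $\phi(\hat\Theta_{opt})$ in Eq. (1) |
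| $\phi^{conv}(\mathcal S)$, $\phi^{aff}(\mathcal S)$ | the least error of $k$ points in the convex or affine hull of $\mathcal S$ |

Clearly $\phi^*\le\phi^{aff}\le\phi^{conv}\le\phi^{obj}$. We analyze two phases. **Phase I** draws a uniform sample. **Phase II** takes any seeds and draws a sample weighted by the distance to them. Each analysis is independent of the other.

Both use a standard smoothing. For a nonempty cluster $\mathbb C$ and $\tau>0$, let $\theta_\tau$ minimize $\sum_{o\in\mathbb C}\sqrt{\|o-x\|^2+\tau^2}$. This function of $x$ is smooth and coercive with a positive definite Hessian, so $\theta_\tau$ is unique and continuous in $\tau$. The gradient vanishes at $\theta_\tau$, which means

$$\sum_{o\in\mathbb C}w_o\,(o-\theta_\tau)=0,\qquad\text{where }w_o=\big(\|o-\theta_\tau\|^2+\tau^2\big)^{-1/2}.\tag{2}$$

In particular, $\theta_\tau$ lies in the convex hull of $\mathbb C$.

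## 4 PHASE I: UNIFORM SEEDING

### 4.1 Algorithm Description

Phase I draws $s$ objects uniformly with replacement. It returns the $k$ seeds of least error on $\mathcal D$, either among the sampled objects or in their convex hull. As in [14], we analyze this best choice rather than a particular search heuristic, and we treat the counts $s_i$ as given. Conditioned on the counts, the draws from $\mathbb C_i$ are independent and uniform on $\mathbb C_i$.

### 4.2 Theoretical Analysis

Call a finitely supported random vector $X$ *centered* if $X\ne0$ always and $E[X/\|X\|]=0$. Let $X_0,X_1,\dots,X_s$ be independent copies of $X$. Lemma 4.1 reduces a cluster to this setting.

**Lemma 4.1.** *Suppose that for every centered $X$ in $\mathbb R^{d+1}$ there is a convex combination $\hat X$ of $X_1,\dots,X_s$, depending only on these vectors, with $E\|X_0-\hat X\|\le c\,E\|X\|$. Then $s$ uniform draws $\mathcal S$ from any cluster $\mathbb C\subset\mathbb R^d$ satisfy*

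$$E\Big[\min_{x\in\operatorname{conv}\mathcal S}\phi_{\mathbb C}(x)\Big]\le c\,\phi_{\mathbb C}(\theta)\quad\text{for every }\theta\in\mathbb R^d.$$

*If $\hat X$ is always one of $X_1,\dots,X_s$, the minimum may be taken over $\mathcal S$.*

*Proof.* Let $X=(o-\theta_\tau,\pm\tau)$, with $o$ uniform on $\mathbb C$ and an independent fair sign. By Eq. (2), $X$ is centered. By the minimality of $\theta_\tau$, we have $|\mathbb C|\,E\|X\|\le\phi_{\mathbb C}(\theta)+|\mathbb C|\tau$.

Delete the last coordinate of $\hat X$ and add $\theta_\tau$. The result $\hat\theta$ is the same convex combination of the sampled objects. Deleting a coordinate does not increase distances, so $E[\phi_{\mathbb C}(\hat\theta)]\le|\mathbb C|\,E\|X_0-\hat X\|$. Now let $\tau\to0$. □

Lemma 4.2 supplies a good sampled object, and Lemma 4.3 supplies a good convex combination.

**Lemma 4.2.** *Let $X$ be centered, let $s\ge5$, and let $\hat X$ be a shortest vector among $X_1,\dots,X_s$. Then $E\|X_0-\hat X\|\le\sqrt2\,E\|X\|$.*

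*Proof.* Write $X_0=ru$ with $\|u\|=1$, and put $\rho=\|\hat X\|$. Define $\psi(x)=\|ru-x\|+\langle u,x\rangle/\sqrt2$. Since $E[u]=0$ and $u$ is independent of $\hat X$, we have $E[\psi(\hat X)]=E\|X_0-\hat X\|$.

If $\|x\|\le r$, the AM–GM inequality gives

$$\psi(x)\le\frac{\|ru-x\|^2}{2\sqrt2\,r}+\frac r{\sqrt2}+\frac{\langle u,x\rangle}{\sqrt2}=\sqrt2\,r-\frac{r^2-\|x\|^2}{2\sqrt2\,r}\le\sqrt2\,r-\frac{r-\|x\|}{2\sqrt2}.$$

If $\|x\|>r$, we compare $x$ with $rx/\|x\|$ and use that $\psi$ is $(1+1/\sqrt2)$-Lipschitz. Together, the two cases give

$$\psi(\hat X)\le\sqrt2\,r+\frac{(2+2\sqrt2)(\rho-r)_+-(r-\rho)_+}{2\sqrt2}.$$

Let $F$ be the distribution function of $r$. Then

$$E(r-\rho)_+=\int_0^\infty(1-F)\big(1-(1-F)^s\big)\,dt\ \ge\ s\int_0^\infty F(1-F)^s\,dt=s\,E(\rho-r)_+.$$

The claim follows because $s>2+2\sqrt2$. □

**Lemma 4.3.** *Let $X$ be centered, and let*

$$\hat X=\frac{\sum_{j=1}^sX_j/\|X_j\|}{\sum_{j=1}^s1/\|X_j\|}.\tag{3}$$

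*Then $E\|X_0-\hat X\|\le\gamma(s)\,E\|X\|$, where $\gamma(s)=\sqrt{1+1/s}$ for $s\ge10$ and $\gamma(s)=1+1/s$ for $1\le s\le9$.*

The proof is in Appendix A. Eq. (3) is one Weiszfeld step on the sample, started at the true median. An algorithm does not know that starting point, but the best point of the hull is at least as good as $\hat X$.

We can now state the main theorem.

**Theorem 4.4.** *Let $\mathbb C_1,\dots,\mathbb C_k$ be any partition of $\mathcal D\subset\mathbb R^d$, and let $\theta_1,\dots,\theta_k$ be any points of $\mathbb R^d$. Let $\mathcal S$ consist of $s_i\ge1$ independent uniform draws from each $\mathbb C_i$. Then*

$$E[\phi^{conv}(\mathcal S)]\le\sum_{i=1}^k\gamma(s_i)\,\phi_{\mathbb C_i}(\theta_i),\tag{4}$$

*where $\gamma(s_i)\le1+1/s_i$ always and $\gamma(s_i)=\sqrt{1+1/s_i}$ for $s_i\ge10$. If all $s_i\ge5$, then also*

$$E[\phi^{obj}(\mathcal S)]\le\sqrt2\,\sum_{i=1}^k\phi_{\mathbb C_i}(\theta_i).\tag{5}$$

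*Proof.* For each $i$, let $\hat\theta_i$ minimize $\phi_{\mathbb C_i}$ over the convex hull of the draws from $\mathbb C_i$. Then $\phi(\{\hat\theta_1,\dots,\hat\theta_k\})\le\sum_i\phi_{\mathbb C_i}(\hat\theta_i)$, and Lemmas 4.1 and 4.3 give Eq. (4). For Eq. (5), minimize over the draws themselves and use Lemma 4.2. □

Take the optimal clusters, and suppose that $s_i=s/k\ge10$ for all $i$. Eq. (4) then reads $E[\phi^{conv}(\mathcal S)]\le\sqrt{1+k/s}\,\phi^*$. The parameters of [14] correspond to $s=200k$. There, the conditional factor $1.01$ for sampled objects becomes a distribution-free factor below $1.0025$ for convex combinations.

**Corollary 4.5.** *Let $k=1$ and $0<\varepsilon\le1/20$. The least $s$ such that $s$ uniform draws satisfy $E[\phi^{conv}(\mathcal S)]\le(1+\varepsilon)\phi^*$ for all Euclidean data sets, in all dimensions, is $\lceil1/(2\varepsilon+\varepsilon^2)\rceil$.*

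*Proof.* This is the least $s$ with $\sqrt{1+1/s}\le1+\varepsilon$, and it is at least $10$. Theorem 4.4 gives sufficiency, and Theorem 6.1(a) gives necessity. □

Since $\phi^{conv}\ge\phi^*$, Markov's inequality turns this into a probability bound: the same sample gives error at most $(1+2\varepsilon)\phi^*$ with probability at least $1/2$.

We finally return to the idealized cluster of [14], with its medoid at the origin. Proposition 4.6 shows that the first-order term of Eq. (1) arises only when the medoid is not a spatial median.

**Proposition 4.6.** *Let $X$ be a random vector in $\mathbb R^d$ with $\|X\|$ uniform on $[0,R]$, and let $g=E[X/\|X\|]$. Let $X_0,\dots,X_s$ be independent copies, and let $\hat X$ be the shortest of $X_1,\dots,X_s$. Then*

$$E\|X_0-\hat X\|\le\Big(1+\frac{2\|g\|}{s+1}+\frac{2\ln(s+2)+5}{(s+1)(s+2)}\Big)E\|X\|.$$

*Here $\|g\|\le1$, and $g=0$ exactly when the origin minimizes $E\|X-x\|$ over $x$.*

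*Proof.* The last claim holds because $-g$ is the gradient of this convex function at the origin. With $r,u,\rho$ as in Lemma 4.2, the AM–GM and triangle inequalities give

$$\|ru-\hat X\|\le r-\langle u,\hat X\rangle+\min\{\rho^2/(2r),\,2\rho\}.$$

The middle term has expectation at most $\|g\|\,E[\rho]=\|g\|R/(s+1)$. Put $y=\rho^2/R^2$. Averaged over $r$, the last term equals $\frac R2\,y\,\big(1+\ln4+\frac12\ln\frac1y\big)$, which is concave in $y$. Apply Jensen's inequality with $E[y]=2/((s+1)(s+2))$, and use $E\|X\|=R/2$. □

## 5 PHASE II: ADAPTIVE REFINEMENT

A uniform sample can miss a small but distant cluster, so the conditions on $s_i$ in Theorem 4.4 are a real restriction. Phase II removes them.

### 5.1 Algorithm Description

Phase II receives a nonempty finite set $\Theta_0\subset\mathbb R^d$ of seeds with error $\Phi=\phi(\Theta_0)>0$. It draws $s$ objects independently, choosing $o$ with probability $\operatorname{dist}(o,\Theta_0)/\Phi$. It then searches the affine hull $V$ of the seeds and the draws.

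One more pass can replace each object by its coordinates in $V$ and its distance to $V$. This preserves the error of every center set in $V$, so the search takes place in dimension at most $|\Theta_0|+s$.

### 5.2 Theoretical Analysis

Fix a nonempty cluster $\mathbb C$ and $\tau>0$. Let $\theta_\tau$ and $w_o$ be as in Eq. (2), and put $r_o=\|o-\theta_\tau\|$ and $W=\sum_{o\in\mathbb C}w_o$. Lemma 5.1 shows that it suffices to get close to $\theta_\tau$, and Lemma 5.2 measures the progress made by one draw.

**Lemma 5.1.** *For all $x,\theta\in\mathbb R^d$, we have $\phi_{\mathbb C}(x)\le\phi_{\mathbb C}(\theta)+\frac W2\big(\tau^2+\|x-\theta_\tau\|^2\big)$.*

*Proof.* Sum the inequality $\|o-x\|\le\frac12(w_o\|o-x\|^2+1/w_o)$ over $\mathbb C$. By Eq. (2) and the identity $1/w_o=w_o(r_o^2+\tau^2)$,

$$\phi_{\mathbb C}(x)\le\sum_ow_or_o^2+\frac W2\big(\tau^2+\|x-\theta_\tau\|^2\big).$$

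By Eq. (2) again, $\sum_ow_or_o^2=\sum_o\langle w_o(o-\theta_\tau),\,o-\theta\rangle$. This is at most $\phi_{\mathbb C}(\theta)$ because $w_or_o\le1$. □

**Lemma 5.2.** *Let $V\supseteq\Theta_0$ be an affine subspace, and put $v=\operatorname{dist}(\theta_\tau,V)^2/\tau^2$. Let $v'$ be the same quantity for the affine hull of $V$ and one draw. Then*

$$E[v']\le v-\frac{W\tau^2}{\Phi}\,h(v),\qquad\text{where }h(v)=\frac{v^2}{\sqrt{1+v}}.$$

*Proof.* We may assume $v>0$. Move the origin to the projection of $\theta_\tau$ onto $V$. Then $\theta_\tau=\rho e$, where $e\perp V$ is a unit vector and $\rho=\tau\sqrt v$. Let $z_o$ be the component of $o$ orthogonal to $V$.

An object with $z_o\ne0$ is drawn with probability at least $\|z_o\|/\Phi$. Drawing it lowers the squared distance from $\theta_\tau$ by $\rho^2\langle z_o,e\rangle^2/\|z_o\|^2$. No draw raises that distance. So the expected decrease is at least $\rho^2T/\Phi$, where

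$$T=\sum_{o\in\mathbb C,\ z_o\ne0}\frac{\langle z_o,e\rangle^2}{\|z_o\|}.$$

Eq. (2) gives $\sum_{o\in\mathbb C}w_o\langle z_o,e\rangle=W\rho$. Also, $\|z_o\|\le r_o+\tau\sqrt v\le\sqrt{1+v}/w_o$. By the Cauchy–Schwarz inequality,

$$W^2\rho^2\le T\sum_{o\in\mathbb C}w_o^2\|z_o\|\le TW\sqrt{1+v}.$$

Hence the expected decrease is at least $W\rho^4/(\Phi\sqrt{1+v})$. Divide by $\tau^2$. □

**Theorem 5.3.** *For every $\mathcal D\subset\mathbb R^d$, every seed set $\Theta_0$ with $\phi(\Theta_0)>0$, and all $k,s\ge1$, the sample of Phase II satisfies*

$$E[\phi^{aff}(\Theta_0\cup\mathcal S)]\le\phi^*+\frac{9k}{4s}\,\phi(\Theta_0).$$

*Proof.* Let $\mathbb C$ be a nonempty cluster of an optimal solution, with center $\theta$. The quantity $W\tau^2$ is continuous in $\tau$ and is at most $|\mathbb C|\tau$. It tends to infinity with $\tau$, because the $r_o$ are bounded. So we can choose $\tau$ with $W\tau^2=9\Phi/(5s)$.

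Let $a_t$ be the expected value of $v$ for the affine hull of $\Theta_0$ and the first $t$ draws. The function $h$ is increasing, and it is convex because

$$h(v)=(1+v)^{3/2}-2(1+v)^{1/2}+(1+v)^{-1/2}.$$

Lemma 5.2 and Jensen's inequality therefore give $a_{t+1}\le a_t-\frac9{5s}h(a_t)$.

Suppose that $a_s>3/2$. Then all $a_t>3/2$, and $\int_{a_{t+1}}^{a_t}dv/h(v)\ge9/(5s)$ for every $t<s$. Summing over $t$ contradicts

$$\int_{3/2}^\infty\frac{dv}{h(v)}=\frac{\sqrt{5/2}}{3/2}+\operatorname{arsinh}\sqrt{2/3}=1.79959\ldots<\frac95.$$

Thus $a_s\le3/2$. By Lemma 5.1, the projection of $\theta_\tau$ onto the final hull has expected error on $\mathbb C$ at most

$$\phi_{\mathbb C}(\theta)+\frac12\cdot\frac{9\Phi}{5s}\cdot\frac52=\phi_{\mathbb C}(\theta)+\frac{9\Phi}{4s}.$$

Summing over the clusters completes the proof. □

If $\Theta_0$ consists of $k$ objects and is a constant-factor approximation (see, e.g., [11]), the expected error is $(1+O(k/s))\phi^*$. So $O(k/\varepsilon)$ objects span a $(1+\varepsilon)$-approximate solution in expectation, whatever the cluster sizes are.

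## 6 EVALUATION OF TIGHTNESS

We now show that the factors above are optimal and that their restrictions are needed. The instances are variants of the standard example of orthonormal vectors.

### 6.1 Matching Lower Bounds

**Theorem 6.1.** *Fix $k\ge1$ and $\eta>0$. The following hold in sufficiently high dimension.*

*(a) For any $s_1,\dots,s_k\ge1$, there is a data set whose optimal k-medoids clusters $\mathbb C_i$ have equal sizes and medoids $\theta_i$, such that the sample of Theorem 4.4 satisfies*

$$E[\phi^{aff}(\mathcal S)]\ge(1-\eta)\sum_i\sqrt{1+1/s_i}\;\phi_{\mathbb C_i}(\theta_i),\qquad E[\phi^{obj}(\mathcal S)]\ge(1-\eta)\sqrt2\sum_i\phi_{\mathbb C_i}(\theta_i).$$

*(b) For any $s\ge1$, there is a data set in which every set $\mathcal S$ of $s$ objects satisfies $\phi^{aff}(\mathcal S)\ge(1-\eta)\sqrt{1+k/s}\,\phi^*$.*

*Proof.* Take orthonormal vectors $f_i$ and $e_{ij}$, for $1\le i\le k$ and $1\le j\le l$. Let $\mathbb C_i$ consist of $\theta_i=Mf_i$ and the $l$ objects $Mf_i+e_{ij}$. For large $l$ and $M$, these are the optimal clusters and medoids, and $\phi_{\mathbb C_i}(\theta_i)=l$.

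Suppose that $\mathcal S$ contains no $\theta_i$ and has at most $s_i$ objects from $\mathbb C_i$. Let $x$ be an affine combination of $\mathcal S$ whose coefficients $\beta_j$ on $\mathbb C_i$ sum to $\beta$. Every unsampled object $o=Mf_i+e_{ij'}$ satisfies

$$\|o-x\|^2\ge1+\sum_j\beta_j^2+M^2(1-\beta)^2\ge1+\frac1{s_i+M^{-2}}.\tag{6}$$

This also holds when $s_i=0$. Moreover, $o$ is at distance at least $\sqrt2$ from every sampled object.

For (a), put $s=\sum_is_i$. The probability that some $\theta_i$ is drawn is at most $s/(l+1)$. Otherwise, each cluster has at least $l-s$ objects to which the two distance bounds apply. Let $l,M\to\infty$.

For (b), delete the objects $\theta_i$. We still have $\phi^*\le kl$. Eq. (6) and the convexity of $x\mapsto\sqrt{1+1/x}$ give

$$\phi^{aff}(\mathcal S)\ge(l-s)\,k\,\sqrt{1+\frac1{s/k+M^{-2}}}.$$

Again let $l,M\to\infty$. □

Part (a) shows that Eq. (5) is exact, that Eq. (4) is exact for $s_i\ge10$, and that Eq. (1) fails without its assumption. Part (b) shows that the count $O(k/\varepsilon)$ in Section 5 has the optimal order.

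### 6.2 Necessity of the Restrictions

**Small samples.** The factor $\sigma=\sqrt{1+1/s}$ is false for $s\le4$. Let $k=1$, put a fraction $p>0$ of the objects at the origin, and let the rest be $l$ orthonormal vectors. For large $l$, the origin is a spatial median, and $\phi^*=l$. If the origin is not drawn, every point of the hull has norm at least $s^{-1/2}$. As $l\to\infty$, the expected ratio is therefore at least

$$1+(1-p)^s\Big(\frac p{(1-p)\sqrt s}+\sigma-1\Big).$$

At $p=0$, this expression equals $\sigma$ and has derivative $s^{-1/2}-s(\sigma-1)$, which is positive for $s\le4$.

**Other norms.** The PAMAE bound is stated for normed spaces, but Eq. (4) does not extend to all of them. In $\ell_1$, take the origin and the $l$ coordinate vectors. Every affine combination of sampled coordinate vectors is at distance at least $2$ from each unsampled one. The expected ratio thus tends to $2$ as $l\to\infty$, for every fixed $s$.

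## 7 CONCLUSION

We replaced the distribution-dependent PAMAE bound with exact worst-case factors for Euclidean data. They are $\sqrt2$ for sampled objects, given at least five draws per cluster, and $\sqrt{1+1/s}$ for convex combinations, given $s\ge10$ draws per cluster. One round of distance-weighted sampling from a constant-factor solution extends the rate $k/s$ to unbalanced clusters, with centers in the affine hull. We have not determined whether $\sqrt{1+1/s}$ is the exact factor for $5\le s\le9$, and we do not claim that the constant $9/4$ in Theorem 5.3 is optimal.

## A LEMMAS FOR THEOREM 4.4

This appendix proves Lemma 4.3. Let $X_0,X_1,\dots$ be independent copies of a centered $X$. Put $r_j=\|X_j\|$, $w_j=1/r_j$, $u_j=w_jX_j$, and $\nu=s+1$. Define the expected harmonic means and their total drop by

$$H_j=E\Big[\frac j{w_1+\dots+w_j}\Big],\qquad\Delta=H_1-H_\nu.$$

Thus $H_1=E\|X\|$. For $t\ge0$ and integers $j\ge0$, define

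$$L(t)=E[e^{-tw_0}],\qquad\mu(t)=E[u_0e^{-tw_0}],\qquad K_j=\int_0^\infty\|\mu(t)\|^2L(t)^j\,dt.$$

All integrals converge because $X$ has finite support. From $1/x=\int_0^\infty e^{-tx}dt$ and independence, we get

$$\frac{H_j}j=\int_0^\infty L^j\,dt\quad(j\ge1),\qquad E\Big[\frac{\langle u_1,u_2\rangle}{w_1+\dots+w_j}\Big]=K_{j-2}\quad(j\ge2).\tag{7}$$

The plan is to bound the error by $\sqrt{1+1/s}\,H_1$ plus terms that are controlled by $\Delta$. These terms vanish when $\|X\|$ is constant, which is the extremal case.

**Lemma A.1.** *For $j\ge2$, we have $H_j\le H_{j-1}$ and $(j-1)H_{j-1}\le H_1+(j-2)H_j$.*

*Proof.* Let $x_1,\dots,x_j$ have mean $\bar x$, and let $\bar x_{-i}$ be the mean without $x_i$. For convex $f$,

$$j\,f(\bar x)\le\sum_if(\bar x_{-i}),\qquad(j-1)\sum_if(\bar x_{-i})\le\sum_if(x_i)+j(j-2)f(\bar x).$$

Taking $f(x)=1/x$, $x_i=w_i$, and expectations gives both claims.

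The first inequality is Jensen's. The second is a known generalization of Popoviciu's inequality [12], which we prove for completeness. It is an equality for affine $f$. On finitely many points, a convex function agrees with an affine function plus a nonnegative combination of functions $|x-c|$. So it suffices to treat $f(x)=|x-c|$.

With $y_i=x_i-c$ and $S=\sum_iy_i$, the claim becomes $\sum_i(|S-y_i|-|y_i|)\le(j-2)|S|$. By symmetry, assume $S\ge0$. The $i$-th summand equals $S-2\min\{(y_i)_+,S\}$, and these minima sum to at least $S$. □

**Lemma A.2.** *Let $s\ge2$ and $0<\lambda\le1$, and let $\hat X$ be as in Eq. (3). Then*

$$E\|X_0-\hat X\|\le\sqrt{1+\frac1s}\,\Big(H_1+\frac12\Big[c_\lambda\Delta+\frac{\nu}{s+\lambda}Z_\lambda\Big]\Big),\tag{8}$$

*where*

$$c_\lambda=\frac{-(1-\lambda)s^2+(1+1/\lambda)s+2}{s\nu^2},\qquad Z_\lambda=s\int_0^\infty\|\mu\|^2L^{s-2}\big[\lambda(s-1)-(\lambda s+1)L\big]\,dt.$$

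*Proof.* Put $W'=\sum_{j=1}^sw_j$ and $U'=\sum_{j=1}^su_j$, so that $\hat X=U'/W'$. Let $W=W'+w_0$, $U=U'+u_0$, $q=W'/W$, and $Y=\|X_0-\hat X\|$. We use the positive multiplier

$$a=\lambda\,w_0q+(1-\lambda)\,w_0q^2.$$

By the Cauchy–Schwarz inequality, $E[Y]\le\sqrt{PQ}$, where $P=E[1/a]$ and $Q=E[aY^2]$. We compare $P$ and $Q$ with

$$P_0=\frac{\nu^2}{s(s+\lambda)},\qquad Q_0=\frac{s+\lambda}\nu,\qquad\text{which satisfy }P_0Q_0=1+\frac1s.$$

Put $\Gamma=H_s-H_\nu$. Lemma A.1 with $j=\nu$ gives $\Gamma\le\Delta/s$.

*Step 1: bounding $P$.* Expanding in partial fractions,

$$\frac1a=\frac{r_0W^2}{W'(W'+\lambda w_0)}=r_0+\frac1{\lambda W'}-\frac{(1-\lambda)^2}{\lambda(W'+\lambda w_0)}.$$

When all $w_j=1$, this identity reads $P_0=1+\frac1{\lambda s}-\frac{(1-\lambda)^2}{\lambda(s+\lambda)}$.

The $\nu$ quantities $W-(1-\lambda)w_j$, for $0\le j\le s$, are identically distributed, and their average is $(s+\lambda)W/\nu$. By convexity, $E[1/(W'+\lambda w_0)]\ge H_\nu/(s+\lambda)$. Therefore

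$$P\le H_1+(P_0-1)H_\nu+\frac\Gamma{\lambda s}\le P_0H_1-\Big(P_0-1-\frac1{\lambda s^2}\Big)\Delta.\tag{9}$$

*Step 2: bounding $Q$.* Expanding the square gives

$$w_0qY^2=r_0-\frac1W-\frac{2\langle u_0,U'\rangle}W+\Big(\frac1{W'}-\frac1W\Big)\|U'\|^2.$$

By Eq. (7) and $\|u_j\|=1$,

$$E[w_0qY^2]=H_1+\Gamma+s(s-1)K_{s-2}-s(s+1)K_{s-1}.$$

Next, $qY=\|X_0-U/W\|$, and

$$\sum_{j=0}^sw_j\|X_j-U/W\|^2=\sum_{j=0}^sr_j-\frac{\|U\|^2}W.$$

The $\nu$ summands on the left are identically distributed. Hence Eq. (7) gives

$$E[w_0q^2Y^2]=H_1-\frac{H_\nu}\nu-sK_{s-1}.$$

We combine the two identities, using $(1-\lambda)/\nu=1-Q_0$ and $1-Q_0+\lambda/s=Q_0/s$:

$$Q=Q_0H_1+(1-Q_0)\Delta+\lambda\Gamma+Z_\lambda\le Q_0\Big(H_1+\frac\Delta s\Big)+Z_\lambda.\tag{10}$$

*Step 3: combining.* By the AM–GM inequality, $\sqrt{PQ}\le\frac12\sqrt{P_0Q_0}\,(P/P_0+Q/Q_0)$. Substitute Eqs. (9) and (10). The coefficient of $\Delta$ in $P/P_0+Q/Q_0$ is then

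$$\frac1s-1+\frac1{P_0}\Big(1+\frac1{\lambda s^2}\Big)=c_\lambda,$$

which proves Eq. (8). □

It remains to control $Z_\lambda$. Lemma A.3 is the only step of this appendix that uses $E[u_0]=0$.

**Lemma A.3.** *For $2\le j\le\nu$, we have $K_{j-2}\le2\Delta/j^2$.*

*Proof.* Since $E[u_0]=0$, we have $\mu(t)=E[u_0(e^{-tw_0}-L(t))]$. So $\|\mu(t)\|^2$ is at most the variance of $e^{-tw_0}$, which is $L(2t)-L(t)^2$. Multiplying by $L^{j-2}$ and integrating gives

$$K_{j-2}\le E\Big[\frac1{w_1+(w_1+\dots+w_{j-1})}\Big]-\frac{H_j}j.$$

For $x,y>0$, the Cauchy–Schwarz inequality gives $\frac{j^2}{x+y}\le\frac1x+\frac{(j-1)^2}y$. Together with Lemma A.1, this yields

$$K_{j-2}\le\frac{H_1+(j-1)H_{j-1}}{j^2}-\frac{H_j}j\le\frac{2(H_1-H_j)}{j^2}\le\frac{2\Delta}{j^2}.\qquad\square$$

**Proof of Lemma 4.3.** We use the elementary fact that, for $b,c>0$ and $i\ge1$,

$$\max_{x\ge0}\,x^i(b-cx)=\frac b{i+1}\Big(\frac i{i+1}\cdot\frac bc\Big)^i.\tag{11}$$

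*Case $s\ge10$.* Take $\lambda=1/4$. We show that the bracket in Eq. (8) is nonpositive. First,

$$c_{1/4}=-\frac{\frac34s^2-5s-2}{s(s+1)^2}\le-\frac{0.19}s,\tag{12}$$

because $0.56s^2-5.38s-2.19\ge0$ for $s\ge10$.

Let $i=\lceil s/2\rceil\ge5$ and $j=s-i\ge(s-1)/2$. Then $(i/(i+1))^i\le(5/6)^5$. Also $\ln\frac{s+4}{s-1}\ge\frac{10}{2s+3}$, so $\big(\frac{s-1}{s+4}\big)^i\le e^{-50/23}$. The product $(5/6)^5e^{-50/23}$ is less than $0.046$. By Eq. (11),

$$L^i\big[(s-1)-(s+4)L\big]\le0.046\cdot\frac{2(s-1)}{s+2}.$$

Writing $L^{s-2}=L^iL^{j-2}$ and applying Lemma A.3, we get

$$Z_{1/4}\le\frac s4\cdot0.046\cdot\frac{2(s-1)}{s+2}\cdot\frac{8\Delta}{(s-1)^2}=\frac{0.184\,s}{(s-1)(s+2)}\,\Delta.$$

For $s\ge10$, we have $s^2(s+1)\le(s-1)(s+2)(s+\frac14)$, since the difference is $(s^2-7s-2)/4$. Hence $\frac\nu{s+1/4}Z_{1/4}\le0.184\,\Delta/s$. By Eq. (12) and $\Delta\ge0$, the bracket in Eq. (8) is nonpositive.

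*Case $2\le s\le9$.* Take $\lambda=1/s$, so that $c_\lambda=2/(s(s+1))$. We use $\|\mu\|\le L$, $\int_0^\infty L\,dt=H_1$, and Eq. (11) with $i=s-1$. Since $(1-1/s)^{s-1}\le1/2$,

$$Z_{1/s}\le\frac{s-1}s\Big(\frac{(s-1)^2}{2s^2}\Big)^{s-1}H_1\le\frac{s-1}s\,2^{-s-1}H_1.$$

As $\Delta\le H_1$, the bracket in Eq. (8) is at most $\kappa H_1$, where

$$\kappa=\frac2{s(s+1)}+\frac{s^2-1}{s^2+1}\,2^{-s-1}.$$

For $s=2$, we have $\kappa=\frac13+\frac3{40}<\frac7{16}$. For $s\ge3$, we have $\kappa\le\frac1{2s}+\frac1{4s}$. In both cases,

$$\kappa\le\frac1s-\frac1{4s^2}\le2\big(\sqrt{1+1/s}-1\big).$$

Eq. (8) now gives $E\|X_0-\hat X\|\le(1+1/s)H_1$.

*Case $s=1$.* The triangle inequality gives $E\|X_0-X_1\|\le2H_1$. □
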